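# Sparse Gaussian Kernel Classifiers for the Checkerboard: Trading Random Training Points for Kernel Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth support vector machine with a Gaussian kernel can generate a checkerboard, using one kernel function for each training point. We ask how many of these functions are needed. Let $m\ge k^{20}$ training points be drawn uniformly from a $k\times k$ checkerboard on $[-1,1]^2$, with $k$ large, and let the kernel be $\exp(-\mu\|x-a\|^2)$. With high probability, for every $\mu$ up to a small constant times $k$, the number needed to reach any fixed correctness strictly between 50% and 100% is of exact order
$$k+k^2\min\Big\{1,\frac{\log (k/\mu)}{\log m}\Big\}.$$
The lower bound allows any subset of the training points and any coefficients. For kernels of all widths, a classifier with sharp boundaries needs at least order $k+k^2/\log^2m$ kernel functions. If it must also have unit margin at the cell centers and coefficients of 1-norm at most $m$, the exact order over all widths is $k+k^2/\log m$. Order $k$ functions suffice when their centers need not be training points.

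## 1 Introduction

The checkerboard [7] is a standard test of nonlinear classifiers. Lee and Mangasarian [9] separated it sharply with their smooth support vector machine (SSVM), whose surface combines kernel functions centered at all $m$ training points. They later observed that a small random subset of the centers also performs well [8]. Reduced set methods [3] go further and move the centers away from the data. This raises a question about the surface itself. How many kernel functions does a $k\times k$ board need, and does the number fall when there are more training points to choose from?

The closest earlier bound that we know is due to Bengio, Delalleau and Le Roux [2]. Using a rule of signs of Schmitt [13], they showed that the number of Gaussians is at least proportional to the number of sign changes along a line. For the checkerboard this gives order $k$, whereas one Gaussian per cell gives $k^2$. Basu, Bhatnagar, Gopalan and Lipton [1] used Descartes' rule to study the related problem of sparse polynomials that sign represent parity on a finite grid.

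We show that the order $k$ is attained with freely chosen centers. Hence no argument valid for all centers can improve on it. With centers chosen from a random training set the answer is different. For a fixed kernel, large $k$ and $m=k^t$ points, $20\le t\le k$, it is of order $k^2/t$. The saving comes from training points that lie unusually close to the two diagonals of the board, and no other choice saves more than a further constant factor.

The paper is organized as follows. Section 2 defines the problem and states the results in Theorem 2.2. Section 3 constructs the sparse classifier. Section 4 shows that every subset of a random training set is annihilated by a polynomial close to a monomial of low degree. Section 5 deduces the matching lower bound, and Section 6 treats kernels of any width. Section 7 treats bounded coefficients. Two elementary lemmas are proved in the Appendix. The lower bounds apply to every training method. The upper bounds assert that a classifier exists, not that it minimizes the SSVM objective.

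We now fix notation and recall some background. A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. For a multi-index $\alpha$ we write $|\alpha|=\alpha_1+\alpha_2$. For a polynomial $P(a)=\sum P_\alpha a^\alpha$ in two variables, the norm $\|P\|_\Lambda=\sum|P_\alpha|\Lambda^{|\alpha|}$ is submultiplicative. The positive constants $c,C$ may change from line to line and depend only on the parameters $\delta,\eta$ introduced below. We use two classical facts.

- *Rule of signs* [10, Part V]. A nonzero sum $\sum P_j(t)e^{\xi_jt}$, with real polynomials $P_j$ and distinct real $\xi_j$, has fewer than $\sum(1+\deg P_j)$ real zeros, counted with multiplicity.
- *Jensen's inequality.* If an entire function $\psi$ has $n$ zeros in $|z|\le\frac12$, then $|\psi(0)|\le2^{-n}\max_{|z|=1}|\psi|$.

## 2 The Checkerboard and the Size of a Kernel Classifier

Divide $Q=[-1,1]^2$ into $k^2$ cells of side $h=2/k$, and let $\theta=\pi k/2$. The class $\chi(x)$ of a point is the sign of
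$$\sigma(x)=\sin\theta(x_1+1)\,\sin\theta(x_2+1)=\tfrac12\cos\theta(x_1-x_2)-\tfrac{(-1)^k}2\cos\theta(x_1+x_2).\tag{1}$$
The $m$ training points are independent and uniform on $Q$. A *classifier* is a function
$$F(x)=\sum_{a\in S}u_a\exp(-\mu\|x-a\|^2)-\gamma,\tag{2}$$
where $S$ is a set of training points. This is the nonlinear surface of [9] with the labels absorbed into $u$. Its *size* is $N=|S|$, and its *correctness* is the fraction of the area of $Q$ on which $\chi F>0$. We call $F$ *$\delta$-sharp* if $\chi F>0$ at every point of $Q$ at distance at least $\delta h$ from all grid lines. Its correctness is then at least $1-4\delta$.

The rule of signs applied to $\partial F/\partial x_1$, together with Rolle's theorem, shows that
$$\text{on a horizontal line, } F \text{ is constant or has at most } 2N \text{ zeros.}\tag{3}$$

We first dispose of exact separation.

**Lemma 2.1** Let $k\ge2$ and allow arbitrary centers in (2). The least size for which $\chi F>0$ inside every cell is $k^2$.

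**Proof** Discard zero terms. By continuity and analyticity, $F$ vanishes on the whole of each interior grid line. Going to infinity along one of them gives $\gamma=0$. Group the centers into rows, so that $F=\sum_b\exp(-\mu(x_2-b)^2)G_b(x_1)$. By linear independence each $G_b$ has $k-1$ zeros, so each row has at least $k$ centers. The same holds for columns. Hence there are at least $k$ rows, and $N\ge k^2$.

Conversely, some nonzero combination $G$ of $k$ univariate Gaussians vanishes at the $k-1$ interior grid values. These zeros are simple and there are no others, so $G(x_1)G(x_2)$ has the required signs. $\Box$

Allowing a thin strip of error along the grid lines changes the answer. Define
$$\mathcal N(k,m,\mu)=k+k^2\min\Big\{1,\frac{\log(k/\mu)}{\log m}\Big\}.$$

**Theorem 2.2** Fix $\delta,\eta\in(0,\frac12)$. There are constants $c,C,k_0$ such that, for $k\ge k_0$ and $m\ge k^{20}$, the following hold simultaneously with probability at least $1-C/m$.

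(i) For every $0<\mu\le k/2$ there is a $\delta$-sharp classifier of size at most $C\mathcal N(k,m,\mu)$.

(ii) For every $0<\mu\le ck$, each classifier with correctness at least $\frac12+\eta$ has size at least $c\mathcal N(k,m,\mu)$.

(iii) For every $\mu>0$, each $10^{-3}$-sharp classifier has size at least $c(k+k^2/\log^2m)$.

(iv) Consider the $\delta$-sharp classifiers, over all $\mu>0$, for which $\chi F\ge1$ at every cell center and $|\gamma|+\sum|u_a|\le m$. Their least size lies between $c(k+k^2/\log m)$ and $C(k+k^2/\log m)$.

We have not tried to optimize the exponent 20. The proofs of the lower bounds use only $m\ge k$. Throughout the proofs $k$ is assumed large. We begin with the construction.

## 3 A Classifier Built on the Two Diagonals

By (1), the board is the sign of a sum of two plane waves. We approximate each wave using centers near one diagonal. The construction is a quantitative form of the familiar link between wide Gaussians and polynomial interpolation [4, 5]. Exponents on a diagonal are also used in [1], for parity on a finite grid.

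Let $D=\lceil C_0(k+\log(1/\delta))\rceil$, where $C_0$ is a large absolute constant, and let $1\le J\le D$. Form the grid of points $(p,q)$ whose coordinates are zeros of the Chebyshev polynomials of degrees $D$ and $J$ respectively. A *perturbed grid* is obtained by moving each of these points, within $Q$, by at most $1/(4D^4)$ in each coordinate. For $0\le\tau\le1$ define
$$a(p,q)=\tfrac12(p+\tau q,\ p-\tau q)\in Q.\tag{4}$$

**Lemma 3.1** Let $0<\mu\le k$, and suppose that either $J=D$ or $(5k/\mu)^{2D}(2\mu\tau)^J\le1$. Let $T$ be the image under (4) of a perturbed grid. There are complex $c_a$ with $\sum|c_a|\le2D^2(5k/\mu)^D$ such that
$$\Big|\sum_{a\in T}c_ae^{2\mu a'x}-e^{\mathrm i\theta(x_1+x_2)}\Big|\le\delta^2\quad\text{for } x\in Q.$$

**Proof** We use three standard facts about polynomials of degree less than $n$ on $[-1,1]$ [12]:

- the Lebesgue constant of the Chebyshev zeros is at most $n$;
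- differentiation increases the maximum norm by at most a factor $n^2$;
- the modulus at $\mathrm it$, for $t\ge1$, is at most $(3t)^n$ times the maximum norm.

Let $P$ have degree less than $D$ in $p$ and less than $J$ in $q$, and let $B$ be its largest modulus on the perturbed grid. The first two facts give
$$\max_Q|P|\le D^2\Big(B+\frac{2D^2}{4D^4}\max_Q|P|\Big),$$
so that $\max_Q|P|\le2D^2B$. Thus interpolation $\Pi$ by such polynomials on the perturbed grid is well defined and has norm at most $2D^2$.

Put $\zeta=\mathrm i\theta/\mu$. Let the $c_a$ be the weights that express $(\Pi\phi)(\zeta,0)$ through the values of $\phi$ on the perturbed grid. Since $|\zeta|\ge1$ and $3|\zeta|\le5k/\mu$, the third fact gives the bound on $\sum|c_a|$.

Now fix $x\in Q$ and take
$$\phi(p,q)=e^{2\mu a(p,q)'x}=e^{\mu p(x_1+x_2)}\,e^{\mu\tau q(x_1-x_2)}.$$
Let $\phi_0$ be the product of the Taylor polynomials of these factors, of degrees $D-1$ and $J-1$. On $Q$,
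$$|\phi-\phi_0|\le e^{4\mu}\Big(\frac{(2\mu)^D}{D!}+\frac{(2\mu\tau)^J}{J!}\Big).$$
Also $\phi_0(\zeta,0)$ is within $(\pi k)^D/D!$ of $e^{\mathrm i\theta(x_1+x_2)}$. Since $\Pi\phi=\phi_0+\Pi(\phi-\phi_0)$, the total error is at most
$$\frac{(\pi k)^D}{D!}+2D^2e^{4k}\Big(\frac{(10k)^D}{D!}+\Big(\frac{5k}\mu\Big)^D\frac{(2\mu\tau)^J}{J!}\Big).$$
For large $C_0$ we have $(10k)^D/D!\le5^{-D}$. Under either hypothesis on $J$ the error is then at most $5D^2e^{4k}5^{-D}\le\delta^2$. $\Box$

Apply the lemma and its mirror image to (1), and take real parts. This gives a real exponential sum with at most $2DJ$ terms that is within $\delta^2$ of $\sigma$. Multiplying it by $e^{-\mu\|x\|^2}$ produces a function of the form (2). It is $\delta$-sharp, because $|\sigma|\ge\sin^2\pi\delta\ge4\delta^2$ at the points concerned.

If the centers are free we may take $\tau=0$ and $J=1$. The exponential sum depends only on the products $\mu a$. Hence, for every $\mu>0$, there are $O(k+\log(1/\delta))$ Gaussians that form a $\delta$-sharp surface, in contrast with Lemma 2.1.

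**Proof of Theorem 2.2(i)** Take $\tau=m^{-1/2}$. The permitted positions of one grid point map under (4) to a set of probability at least $\tau/(128D^8)$. Over all $J\le D$ and both diagonals there are at most $2D^3$ such sets. The probability that one of them contains no training point is at most
$$2D^3\exp\big(-\sqrt m/(128D^8)\big)\le1/m.$$
Since $2\mu\tau\le m^{-1/4}$, Lemma 3.1 applies with
$$J=\min\big\{D,\ \lceil 8D\log(5k/\mu)/\log m\rceil\big\}.$$
The size is at most $2DJ\le C\mathcal N(k,m,\mu)$. $\Box$

We next limit what any other subset of the training points can do.

## 4 Polynomials Vanishing on a Subset of the Training Set

There are up to $m^n$ subsets of size $n$, so we need a property that fails for a given subset with probability well below $m^{-n}$. We obtain it by combining the maximal volume principle [6] with a polynomial version of Potapov's elementary matrix factors [11].

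Given a set $T$ of training points and integers $s\ge0$ and $\Lambda\ge16$, put
$$W(t)=\prod_{b\in T\setminus\{t\}}\Big(\frac{|t_1-b_1|}{\Lambda+1}\Big)^{1/(s+1)},\qquad t\in T.$$

**Lemma 4.1** With probability at least $1-C/m$ the following statements hold, as do their analogues with the two coordinates exchanged.

(a) The first coordinates of the training points are at least $m^{-3}$ apart.

(b) Let $T$ be any set of $n\ge1$ training points, and let $0\le s\le n$ and $16\le\Lambda\le m$ be integers. There is a subset $T_0\subseteq T$ with $|T_0|\ge n/2$ such that, for each $t\in T_0$, some polynomial $L_t$ equals 1 at $t$, vanishes on $T_0\setminus\{t\}$, and satisfies
$$\|L_t\|_\Lambda\le m^{10(s+1)}/W(t).\tag{5}$$

**Proof** Part (a) follows from a union bound over pairs.

For (b), consider the real polynomials of degree at most $n$ in $a_1$ and at most $s$ in $a_2$. Write them as $g(a)=G(a_1)v(a_2)$, where $v(y)=(1,y,\dots,y^s)'$ and $G$ is a row vector. Give them the Hilbert norm $|g|_H$ whose square is the mean of $\|G(z)\|^2$ over $|z|=\Lambda$. By the Cauchy–Schwarz inequality,
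$$\|g\|_\Lambda\le\Lambda^s\sqrt{(n+1)(s+1)}\,|g|_H\le m^{2(s+1)}|g|_H.$$

Let $\epsilon=m^{-8(s+1)}$, and let $E_t$ denote evaluation at $t$. Choose $T_0\subseteq T$ to maximize the volume spanned by the functionals $E_t/(\epsilon W(t))$, $t\in T_0$. Subsets of all sizes compete, and the empty set has volume 1.

Removing a point does not increase the volume. Hence each $E_t$ with $t\in T_0$ is at distance at least $\epsilon W(t)$ from the span of the others. This yields $L_t$ with $|L_t|_H\le1/(\epsilon W(t))$, which gives (5). Adding a point does not increase the volume either. Hence every $g$ that vanishes on $T_0$ satisfies
$$|g(b)|\le\epsilon W(b)\,|g|_H\quad\text{for all } b\in T\setminus T_0.\tag{6}$$

It remains to show that (6) is unlikely when $|T_0|<n/2$. Fix $s$, $\Lambda$ and the index sets of $T_0\subseteq T$. Condition on all first coordinates and on the points of $T_0$. Starting from the identity matrix of order $s+1$, perform for each $t\in T_0$ in turn the update
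$$\Theta(z)\leftarrow\Big(I-P_t+\frac{z-t_1}{\Lambda+1}P_t\Big)\Theta(z).$$
Here $P_t$ is the orthogonal projection on a line containing the current vector $\Theta(t_1)v(t_2)$. The update makes this vector zero and preserves the earlier zeros. The final matrix has operator norm at most 1 on $|z|\le\Lambda$, and
$$\det\Theta(z)=\prod_{t\in T_0}\frac{z-t_1}{\Lambda+1}.$$

For $b\in T\setminus T_0$, the largest singular value of $\Theta(b_1)$ is at least $|\det\Theta(b_1)|^{1/(s+1)}\ge W(b)$. Choose a real unit vector $w$ with $\|w'\Theta(b_1)\|\ge W(b)$, and put $g_b(a)=w'\Theta(a_1)v(a_2)$. This polynomial vanishes on $T_0$, has $|g_b|_H\le1$, and is determined by the conditioning.

The polynomial $g_b(b_1,\cdot)$ has degree at most $s$, and its maximum modulus on the unit circle is at least $W(b)$. By Lemma A.1(b) of the Appendix, $|g_b(b_1,b_2)|\le\epsilon W(b)$ has conditional probability at most $6m^{-8}$. The coordinates $b_2$ are independent. So if $|T_0|<n/2$, then (6) has probability at most $(3m^{-4})^n$.

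There are at most $m(4m)^n$ choices of $T,T_0,s,\Lambda$. Summing over $n$ gives a failure probability of at most $C/m^2$. $\Box$

For the rest of this section and in Sections 5 and 6 we assume that the conclusions of Lemma 4.1 hold.

The bound (5) is large when $T$ contains tight clusters. The next proof removes this effect by dividing by a polynomial that is equally small on those clusters.

**Theorem 4.2** Let $T$ be a set of $n\ge1$ training points, let $16\le\Lambda\le m$ be an integer, and put $\kappa=\log m/\log\Lambda$. There are an integer $d\le400\sqrt{n\kappa}$ and a polynomial $P$, vanishing on $T$ together with its gradient, such that
$$\|P-a_1^d\|_\Lambda\le\tfrac12\Lambda^d.$$
The same holds with $a_2$ in place of $a_1$.

**Proof** Put $X=\sqrt{n\kappa}$ and $s=\lfloor\sqrt{n/\kappa}\rfloor$, so that $n/(s+1)\le X$. List the first coordinates of $T$ as $z_1<\dots<z_n$. Let $\omega$ be the monic polynomial whose roots are the $z_j$ with $j$ divisible by $s+1$. Its degree is at most $X$. We claim that
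$$|\omega(t_1)|\le2m^3(\Lambda+1)^XW(t)\quad\text{for } t\in T.\tag{7}$$

Let $t_1=z_i$. We may assume that this is not a root. Assign to each root index $j<i$ the block $j-s,\dots,j$. Assign to each root index $j>i$ the block $j,\dots,j+s$, cut off at $n$. These blocks are disjoint, and they omit $i$ and at most $s$ other indices. Within each block the root is the point nearest to $z_i$. All the numbers $|z_i-z_j|/2$ with $j\ne i$ lie in $[m^{-3}/2,1]$. Therefore
$$\prod_{j\ne i}\frac{|z_i-z_j|}2\ge\Big(\frac{|\omega(z_i)|}{2^{\deg\omega}}\Big)^{s+1}\Big(\frac1{2m^3}\Big)^s.$$
Moreover $W(t)$ is at least $(2/(\Lambda+1))^X$ times the $(s+1)$-st root of the left side. This proves (7).

Let $d_0=\lceil56X\rceil$ and divide, obtaining $z^{d_0}=\omega(z)q(z)+r(z)$. A divided difference of order $j$ of $z^{d_0}$ at points of $[-1,1]$ has modulus at most $\binom{d_0}j$. Newton's interpolation formula therefore gives
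$$|q(t_1)|\le2^{d_0},\qquad\|r(a_1)\|_\Lambda\le2^{d_0}(\Lambda+1)^X.$$
With $T_0$ and $L_t$ from Lemma 4.1, the polynomial
$$P_0(a)=a_1^{d_0}-r(a_1)-\sum_{t\in T_0}\omega(t_1)q(t_1)L_t(a)$$
vanishes on $T_0$. If $s=0$, the last sum is zero. If $s\ge1$, then $(s+1)\kappa\le2X$, and (5) and (7) bound $\|P_0-a_1^{d_0}\|_\Lambda$ by $2^{d_0}\Lambda^{2X}m^{13(s+1)}$. In both cases, since $\Lambda\ge16$,
$$\|P_0-a_1^{d_0}\|_\Lambda\le2^{d_0}\Lambda^{28X}\le2^{-d_0}\Lambda^{d_0}.$$

Repeat the construction on $T\setminus T_0$, and continue until no points remain. The number of points is at least halved each time. Call the resulting polynomials $P_l$ and their exponents $d_l$. Set $P=\prod P_l^2$ and $d=2\sum d_l$. Then $d\le114X\sum_{l\ge0}2^{-l/2}\le400X$, and
$$\Lambda^{-d}\|P-a_1^d\|_\Lambda\le\prod_{j\ge1}\big(1+2^{-56\sqrt j}\big)^2-1<\tfrac12.\qquad\Box$$

We also record a cruder consequence of Lemma 4.1, for use in Section 6.

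**Lemma 4.3** Let $T$ be a set of $n$ training points. Suppose that $b\in R^2$ differs from each of them by at least $m^{-3}$ in some coordinate. Then some polynomial $L$ vanishes on $T$ and satisfies $L(b)=1$ and $\|L\|_m\le m^{C\sqrt n}$.

**Proof** For $n=0$ take $L=1$. Otherwise apply Lemma 4.1 with $\Lambda=m$ and $s=\lfloor\sqrt n\rfloor$. Then $W(t)\ge m^{-5\sqrt n}$, so $\|L_t\|_m\le m^{25\sqrt n}$.

The polynomials $L_t$, together with $1-\sum L_t$, add up to 1. Hence one of them has modulus at least $1/(n+1)$ at $b$. If it is some $L_t$, multiply it by a factor $a_i-t_i$ for which $|b_i-t_i|\ge m^{-3}$. In either case, rescaling gives a polynomial of norm at most $m^{C\sqrt n}$ that vanishes on $T_0$ and equals 1 at $b$. Repeat on $T\setminus T_0$ and multiply the results. The exponents in the norm bounds are dominated by a geometric series. $\Box$

## 5 The Lower Bound for a Wide Kernel

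We compare the zeros of a classifier with the position of its dominant Taylor coefficient. Related growth arguments for general exponential sums give estimates linear in the number $N$ of terms [14]. Theorem 4.2 replaces $N$ by $\sqrt{N\kappa}$.

**Proof of Theorem 2.2(ii)** Let $F$ have correctness at least $\frac12+\eta$, so that $\int_Q\chi\operatorname{sign}F\ge8\eta$. Let $Z(y)$ be the number of zeros of $F(\cdot,y)$ in $[-1,1]$. The integral of $\chi$ over any horizontal interval has modulus at most $h$. So the line $x_2=y$ contributes at most $\min\{2,(Z(y)+1)h\}$. It follows that
$$Y=\{y\in[-1,1]:Z(y)+1\ge\eta k\}$$
has measure at least $2\eta$. The lines on which $F$ vanishes identically form a null set. Thus $F$ is nonconstant on some line with $y\in Y$, and (3) gives, for every $\mu>0$,
$$N\ge(\eta k-1)/2.\tag{8}$$

Put $g(x)=e^{\mu\|x\|^2}\partial F/\partial x_1$, which is not identically zero. For $y\in Y$, the function $g(\cdot,y)$ has at least $n=\lceil\eta k/2\rceil$ zeros in $[-1,1]$. Define the functional
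$$\Gamma(\phi)=\sum_{a\in S}u_ae^{-\mu\|a\|^2}\Big(2\mu a_1\phi(a)-\frac{\partial\phi}{\partial a_1}(a)\Big)$$
and its moments $\Gamma_\alpha=\Gamma(a^\alpha)$, which grow at most linearly in $|\alpha|$. Then
$$g(x)=\Gamma(e^{2\mu a'x})=\sum_\alpha\Gamma_\alpha\frac{(2\mu x)^\alpha}{\alpha!}.\tag{9}$$

Set
$$R=1500/\eta,\qquad\rho=n/R,\qquad\bar\Lambda=\rho/(2\mu),\qquad\Lambda=\min\{m,\lfloor\bar\Lambda\rfloor\}.$$
If $\mu\le ck$ with $c$ small, then $\lfloor\bar\Lambda\rfloor\ge\max\{16,\sqrt{k/\mu}\}$.

Let $\alpha$ maximize $|\Gamma_\alpha|\Lambda^{-|\alpha|}$, and take $P$ and $d$ from Theorem 4.2 with $T=S$. The functional $\Gamma$ annihilates all polynomial multiples of $P$. If $\alpha_1\ge d$, we would have
$$|\Gamma_\alpha|=\big|\Gamma\big(a_1^{\alpha_1-d}a_2^{\alpha_2}(a_1^d-P)\big)\big|\le\tfrac12|\Gamma_\alpha|,$$
which is impossible. The same argument applies to $\alpha_2$, so $|\alpha|\le800\sqrt{N\kappa}$, where $\kappa=\log m/\log\Lambda$.

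Replacing $\Lambda$ by $\bar\Lambda\ge\Lambda$ cannot favor an index of higher degree than $\alpha$. So $|\Gamma_\beta|\bar\Lambda^{-|\beta|}$ is maximized at some $\beta$ with
$$|\beta|\le800\sqrt{N\kappa}.\tag{10}$$
Scale $F$ so that this maximum is 1. By (9), for complex $z$,
$$|g(z)|\le e^{\rho(|z_1|+|z_2|)},\qquad|\partial^\beta g(0)|=\rho^{|\beta|}.$$

In particular $|g|\le e^{2n}$ when $|z_1|,|z_2|\le R$. Lemma A.1(a), applied in the first variable, gives $|g(z_1,y)|\le2(3e^2/R)^n$ for $|z_1|\le1$ and $y\in Y$. Lemma A.1(b), applied in the second variable, then gives
$$|g(z)|\le4\Big(\frac{18e^2}{\eta R}\Big)^n\le e^{-n}\quad\text{for } |z_1|,|z_2|\le1.$$
Cauchy's estimate yields $\rho^{|\beta|}\le\beta!\,e^{-n}$, which forces $|\beta|>\rho$. With (10) we obtain
$$N\ge\frac{ck^2}\kappa\ge ck^2\min\Big\{1,\frac{\log(k/\mu)}{\log m}\Big\}.$$
Together with (8), this proves (ii). $\Box$

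We now remove the restriction on $\mu$.

## 6 The Lower Bound for a Kernel of Any Width

With a narrow kernel, different terms dominate on different parts of the board. We show that if one term stays nearly dominant along a long segment, then many others must be nearly dominant too.

Let $\delta_0=10^{-3}$ and let $F$ be $\delta_0$-sharp. By (8), $N\ge ck$. Part (ii) with $\eta=\frac14$ implies (iii) when $\mu\le c_1k$, for an absolute constant $c_1\le1$. We therefore assume that $\mu>c_1k$.

Let $\tilde Q$ be the board without its last column. Since a shift by one cell reverses the classes, the function
$$f(x)=e^{\mu\|x\|^2}\big(F(x)-F(x+(h,0))\big)=\sum_{a\in\tilde S}c_ae^{2\mu a'x}$$
is $\delta_0$-sharp on $\tilde Q$. Here $\tilde S\subseteq S\cup(S-(h,0))$, all $c_a$ are nonzero, and $|\tilde S|\le2N\le2m$.

By Lemma 4.1(a), distinct points of $\tilde S$ differ by at least $m^{-3}$ in some coordinate. Let $b\in U\subseteq\tilde S$. Apply Lemma 4.3 separately to the unshifted and the shifted points of $U\setminus\{b\}$, and multiply the results. Translating a polynomial $L$ by $(h,0)$ gives a polynomial whose norm $\|\cdot\|_{m/2}$ is at most $\|L\|_m$. We thus obtain a polynomial with
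$$L(b)=1,\qquad L=0\text{ on }U\setminus\{b\},\qquad\|L\|_{m/2}\le m^{C\sqrt{|U|}}.\tag{11}$$

Define
$$\ell_a(x)=\log|c_a|+2\mu a'x,\qquad\Phi=\max_a\ell_a,\qquad T(x,r)=\{a:\ell_a(x)\ge\Phi(x)-r\}.$$
For fixed $a$ and $r$, the set of $x$ with $a\in T(x,r)$ is convex. The *base point* of a cell is its lower left corner plus $(h/2,h/4)$.

**Lemma 6.1** There is an absolute constant $M$ with the following property. Let $x$ be a base point of $\tilde Q$ and let $r\ge4\log m$. Suppose that $T(x,r)$ meets $T(\bar x,r)$ for some $\bar x\in\tilde Q$ with $\|\bar x-x\|\ge Mrh$. Then
$$|T(x,4r)|\ge cr^2/\log^2m.$$

**Proof** Let $a$ be a common element. By convexity we may assume that $\|\bar x-x\|=Mrh$, and we have $\Phi-\ell_a\le r$ on the whole segment. The size of the board gives $r\le2k/M\le2m/M$. Let $x^0$ be the midpoint, and put $x(\tau)=x^0+\tau(\bar x-x)/2$.

Put $\xi=\delta_0c_1$, so that $\xi/(2\mu)\le\delta_0h$. For real $w\in[-1,1]^2$ consider
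$$\psi(\tau)=f\Big(x(\tau)+\frac{\xi w}{2\mu}\Big)e^{-\ell_a(x(\tau))}.$$
The modulus of each term depends only on the real part of $\tau$. Hence $|\psi|\le2me^{r+3}\le e^{2r}$ on the unit disc. By Lemma A.2 of the Appendix, $\psi$ has at least $Mr/10$ zeros in $[-\frac12,\frac12]$.

Let $\hat c_b=c_b\exp(2\mu b'x^0-\Phi(x^0))$, so that $\max|\hat c_b|=1$, and put $H(w)=\sum\hat c_be^{\xi b'w}$. Jensen's inequality gives
$$|H(w)|\le|\psi(0)|\le e^{2r}2^{-Mr/10}\quad\text{for } w\in[-1,1]^2.$$
Also $|H|\le4m$ for complex $w$ with $|w_1|,|w_2|\le200$. Apply Lemma A.1(b) in each variable, with $\eta=1$, $n=\lceil r\rceil$ and $R=200$. For $M$ large and $|w_1|,|w_2|\le1$ we get
$$|H(w)|\le36^ne^{2r}2^{-Mr/10}+16m(0.09)^n\le e^{-r}.$$

We claim that, for every $\alpha$,
$$\Big|\sum_b\hat c_bb^\alpha\Big|\le e^{-r}(m/2)^{|\alpha|}.$$
Cauchy's estimate bounds the left side by $\alpha!\,\xi^{-|\alpha|}e^{-r}$, which suffices when $|\alpha|\le\xi m/2$. For larger $|\alpha|$ the trivial bound $2m\,2^{|\alpha|}$ suffices, because $r\le2m/M$ and $M$ is large. Consequently $|\sum\hat c_bL(b)|\le e^{-r}\|L\|_{m/2}$ for every polynomial $L$.

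Take $L$ from (11), with $U=T(x^0,r)$ and with $b$ such that $|\hat c_b|=1$. Each point outside $U$ contributes at most $e^{-r}\|L\|_{m/2}$ to the last sum. Therefore
$$1\le(2m+1)e^{-r}m^{C\sqrt{|U|}},$$
and so $|U|\ge cr^2/\log^2m$.

Finally, let $b\in U$. The affine function $\ell_b-\ell_a$ is at least $-r$ at $x^0$ and at most $r$ at $\bar x$. It is therefore at least $-3r$ at $x$. Thus $U\subseteq T(x,4r)$. $\Box$

**Proof of Theorem 2.2(iii)** Let $r_0=4\log m$. For each base point $x$, let $r(x)$ be the largest of the numbers $r_0,2r_0,4r_0,\dots$ for which the hypothesis of Lemma 6.1 holds. If there is none, let $r(x)=r_0/2$. Since $T(x,r)$ is never empty, in both cases
$$|T(x,4r(x))|\ge c\,r(x)^2/\log^2m.$$

Select a base point $x$ with the largest $r(x)$. Discard all base points within distance $4Mr(x)h$ of it, and repeat until none remain. At most $Cr(x)^2$ points are discarded with $x$.

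The sets $T(x,4r(x))$ of the selected points are disjoint. Indeed, if $\bar x$ is selected after $x$, then $T(\bar x,4r(\bar x))\subseteq T(\bar x,4r(x))$. A common element would make the hypothesis of Lemma 6.1 hold at $x$ with $4r(x)$, contrary to the choice of $r(x)$. Summing over the selected points gives
$$k(k-1)\le C\sum r(x)^2\le C|\tilde S|\log^2m\le CN\log^2m.\qquad\Box$$

## 7 Classifiers with Bounded Coefficients

The coefficient bound of Section 3 is exponential in $k$. The SSVM, in contrast, penalizes $u'u+\gamma^2$. For a fixed smoothing parameter and error weight $\nu$, comparison with $u=0$, $\gamma=0$ shows that its solution has $u'u+\gamma^2=O(\nu m)$. This motivates the restriction in part (iv), under which the logarithmic saving survives and is optimal over all widths.

**Proof of Theorem 2.2(iv)** *Upper bound.* We add together small copies of the construction of Section 3. Let $n=\min\{k,\lfloor c_2\log m\rfloor\}$, where $c_2$ is a small absolute constant, and let $M$ be a large absolute constant. Divide $Q$ into $\lceil Mk/n\rceil^2$ equal squares. Around the center $x^0$ of each, use the coordinate $y=(k/n)(x-x^0)$.

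Apply Lemma 3.1 with $k$ and $\mu$ both replaced by $n$, with $J=1$, and with $\tau=5^{-2D}/(2n)$. Here $D\le2C_0n$. Adjusting the phases of the two waves, we get a real sum $G(y)=\sum c_ae^{2na'y}$ of at most $2D$ terms that is within $\delta^2$ of $\sigma(x)$ for $y\in Q$. It has $\sum|c_a|\le e^{C_1n}$, with $C_1$ absolute.

Put $V=e^{-M^2n\|y\|^2}$. Then $VG$ is a combination of Gaussians in $x$ with $\mu=M^2k^2/n$. Its centers are $x^0+na/(kM^2)\in Q$, and its coefficients have 1-norm at most $e^{(C_1+2)n}$. For small $c_2$, the permitted positions of each center have probability at least $m^{-1/2}$. So, with probability at least $1-1/m$, all centers can be taken to be training points.

Sum over the squares, and put $F=\sum VG$ and $\bar V=\sum V$. On $Q$ we have $\bar V\ge e^{-2n}$. For a given $x$, the corresponding values of $y$ lie on a lattice of spacing at least $1/M$. For large $M$, those outside $Q$ contribute to $|F-\bar V\sigma|$ at most
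$$\sum_{y\notin Q}e^{-M^2n\|y\|^2}\big(1+e^{C_1n+4n\|y\|}\big)\le e^{-3n}\le\delta^2\bar V.$$
Hence $|F-\bar V\sigma|\le2\delta^2\bar V$ on $Q$.

It follows that $2e^{2n}F$ is $\delta$-sharp and has margin at least 1 at the cell centers. Its coefficients have 1-norm at most $Ck^2e^{(C_1+4)n}\le m$. Its size is at most $Ck^2/n\le C(k+k^2/\log m)$.

*Lower bound.* Along the midline of a row, $F$ has a zero between any two consecutive cell centers. So $2N\ge k-1$ by (3), which settles the case $k\le100\log m$.

Otherwise let $n=\lceil3\log m\rceil$. Measure lengths in cells, so that the kernel is $\exp(-\lambda\|x-a\|^2)$ with $\lambda=\mu h^2$. Regard $F$ on a midline as an entire function of $x_1$. Jensen's inequality on the disc of radius $2n$ about the first cell center gives
$$1\le2^{-n}m\,e^{4\lambda n^2},$$
so $\lambda\ge1/(12n)$. At any point, the terms centered farther away than $3n$ therefore contribute at most $me^{-3n/4}<1$ in total.

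Consider a horizontal run of $n$ consecutive cell centers. The terms centered within $3n$ of the run, together with $\gamma$, still alternate in sign along it. By (3) there are at least $(n-1)/2$ such terms. The board contains at least $ck^2/n^2$ runs whose neighborhoods of radius $3n$ are disjoint. Hence $N\ge ck^2/\log m$. $\Box$

## 8 Conclusion and Future Work

For large uniform training sets we have found, up to constant factors, the number of Gaussian kernel functions that a checkerboard needs in two settings. One is wide kernels with arbitrary coefficients. The other is the best choice of width under a margin condition and a bound on the coefficients. For any width and any coefficients, a sharp classifier of size $O(k)$ is likely to exist only when $m\ge e^{c\sqrt k}$, although free centers always reach that size.

One gap remains. For $\mu>ck$ with unrestricted coefficients we proved only the order $k+k^2/\log^2m$. We expect $k+k^2/\log m$ to be a lower bound there as well. Other open questions concern smaller training sets, higher dimensions, and the indefinite polynomial kernel used in [9].

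## Appendix

We prove here the two auxiliary lemmas. The first is a standard estimate of Remez type.

**Lemma A.1** Let $\phi$ be entire, let $n\ge1$ and $R\ge3$, and put $B=\max_{|z|=R}|\phi|$. The following hold for $|z|\le1$.

(a) If $\phi$ has $n$ zeros in $[-1,1]$, then $|\phi(z)|\le2(3/R)^nB$.

(b) If $|\phi|\le\epsilon$ on a subset of $[-1,1]$ of measure at least $2\eta>0$, then
$$|\phi(z)|\le(6/\eta)^n\epsilon+2(3/R)^nB.$$
The last term may be omitted if $\phi$ is a polynomial of degree less than $n$.

**Proof** By Hermite's integral formula, the error of interpolation at $n$ points of $[-1,1]$ is at most
$$\frac R{R-1}\Big(\frac2{R-1}\Big)^nB\le2(3/R)^nB.$$
This gives (a). For (b), we may take the subset to be closed. Choose points $y_1<\dots<y_n$ in it at equal increments of its measure, so that $|y_i-y_j|\ge2\eta|i-j|/n$. The moduli of the Lagrange basis polynomials at $z$ sum to at most
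$$\Big(\frac n\eta\Big)^{n-1}\sum_{j=1}^n\frac1{(j-1)!\,(n-j)!}=\frac{(2n/\eta)^{n-1}}{(n-1)!}\le\Big(\frac6\eta\Big)^n.\qquad\Box$$

**Lemma A.2** Measure lengths in cells, and let $f$ be continuous and $\delta_0$-sharp on $\tilde Q$. Take a segment in $\tilde Q$ that starts at a base point and has length $l$ larger than an absolute constant. Translate it by at most $\delta_0$ in each coordinate. Then $f$ has at least $l/10$ zeros on the middle half of the translated segment.

**Proof** The original segment crosses one of the two families of grid lines $J\ge l/\sqrt2-1$ times. The positions of the crossings along these lines are $y_j=y_1+(j-1)s$, with $|s|\le1$. Call $j$ *bad* if $y_j$ is within $5\delta_0$ of an integer, and *good* otherwise.

At a good crossing in the middle half, take the two points of the segment at distance $2\delta_0$ from the crossed line. After translation they lie in adjacent cells of $\tilde Q$, at distance at least $\delta_0$ from all grid lines. Hence $f$ has a zero between them.

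Let $t$ be the distance from $s$ to the nearest integer. If $t>10\delta_0$, no two consecutive indices are bad.

Now let $t\le10\delta_0$. The horizontal, vertical and diagonal lines through a base point cross the grid lines at distance at least $\frac14$ from the vertices. So $y_1$ is at distance at least $0.24$ from the integers. If $t=0$, no index is bad. Otherwise $y_j$ moves modulo 1 in a fixed direction by steps of size $t$. Each run of bad indices has length at most $0.02/t$, and is preceded by a run of at least $0.2/t$ good indices. Thus at most $J/10$ indices are bad.

In either case, for large $l$, the middle half contains at least $J/5\ge l/10$ good crossings, not counting its first and last crossings. $\Box$
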